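# More Unlabeled Data Can Hurt: The Exact Bias of Cached-Logit Distillation in Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous federated learning favors fast clients. FedEcho, proposed by Wang, Ma and Chen, counters this by distilling from every client's cached predictions on an unlabeled set. We ask how much of the bias is left when that set has $n$ samples. We answer exactly for linear logits in high dimension $d$, quadratic clients, Gaussian unlabeled data and soft-label distillation run to convergence. One explicit number $\gamma$, depending on $n/d$ and on the curvatures, decides the outcome. If $\gamma<1$, the excess loss at FedEcho's equilibrium has a closed form. If $\gamma\ge1$, its ratio to the excess loss without distillation tends to infinity. For every non-uniform arrival law, the second case can occupy a whole interval of sample sizes, even when the unlabeled data have the clients' own average covariance. The proof extends the risk formula of ridgeless regression to non-symmetric matrices, for which the double-descent peak can widen into a band.

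## 1 Introduction

Federated learning (FL) trains one model on data that remain with the clients. In asynchronous methods such as FedBuff [2], the server updates the model as soon as a few clients have reported. Clients are then weighted by how often they report, and the data of stragglers are underrepresented.

FedEcho [1] keeps each client's latest logits on a fixed unlabeled set. After every buffered update, it distills their uniform average into the global model. The unlabeled set is therefore the only channel in which stragglers have equal weight. An ablation in [1] finds that accuracy rises as this set grows from 500 to 5000 samples.

The convergence theorem of [1] does not describe this effect. It assumes uniform arrivals, so there is no bias to correct. Its distillation rate is of order $T^{-3/2}$, so distillation moves the model by a total of $O(T^{-1/2})$ over $T$ rounds. This leaves the following question:

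> *How much of the **fast-client bias** do $n$ **unlabeled samples** remove, and does a larger set always remove more?*

In a linear model, $n=0$ gives FedBuff and $n\ge d$ removes all bias. We determine the curve between these endpoints. The contributions are as follows:

- We identify FedEcho's equilibrium under non-uniform arrivals. Its loss is a lower bound on the algorithm's long-run loss for all learning rates and delays (Theorem 4.4).
- We compute this loss below an explicit threshold and prove that it blows up at and above the threshold (Theorem 4.5). Both statements hold for every fixed direction of the bias.
- We show that the blow-up can cover any closed subinterval of $0<n/d<1$, while the mean iterate still converges near both endpoints (Section 5).

## 2 Related Works

**Asynchronous FL.** Mahran, Maranjyan and Richtárik [3] prove that asynchronous SGD targets a frequency-weighted objective, and correct it by rescaling step sizes. CA²FL [4] caches full parameter updates instead. Both corrections act on all coordinates, whereas cached logits act only on a subspace. Charles and Rush [5] show that federated dynamics need not descend any objective. In their setting the cause is local training.

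**Federated distillation.** Server-side ensemble distillation goes back to FedDF [6]. Afonin and Karimireddy [7] show that repeated distillation can lose information. Fang et al. [8] bound the error neighborhood of asynchronous peer-to-peer distillation under alignment assumptions. Phuong and Lampert [9] observe that a linear student learns the teacher's projection onto the span of the data, a fact we use. Dang, Patil and Rinaldo [10] find a unimodal dependence of risk on the unlabeled sample size for a fixed teacher. In FedEcho the teachers are retrained from the student, and this feedback is what permits a blow-up.

**Random projections.** Our problem amounts to inverting $G^\top WG$ for a Gaussian matrix $G$. For symmetric positive $W$, exact asymptotics are known from ridgeless regression and sketching [11, 12, 13]. Our formula recovers the familiar expression in that case, which has no singularity for $0<n/d<1$.

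For non-symmetric matrices, the closest works we know concern spectra [14, 15, 16]. In particular, $\gamma<1$ is the condition under which the spectral radius formula of Haagerup and Larsen [14] makes a Neumann series converge in the free limit of our problem. Divergence of that series does not by itself make the solution large. We treat both sides with one volume argument, in the spirit of first-moment counts of equilibria [17], using concentration of log-determinants as in [18].

## 3 The Model: FedEcho with Linear Logits

### 3.1 Preliminaries

The objective is $f=\frac1N\sum_{i=1}^NF_i$ on $\mathbb R^d$, with minimizer $x^*$. In round $t$, a set $\mathcal M_t$ of $M<N$ clients reports. Client $i$ has delay $\tau_t^i$ and sends $\Delta_t^i=-\eta_l\nabla F_i(x_{t-\tau_t^i};\xi)$. The server forms

$$\hat x_{t+1}=x_t+\frac\eta M\sum_{i\in\mathcal M_t}\Delta_t^i .$$

For $i\in\mathcal M_t$, it caches the logits of $z_t^i=x_{t-\tau_t^i}+\Delta_t^i$ on the unlabeled set $\mathcal U$. For the other clients, $z_t^i=z_{t-1}^i$. All models with negative time index equal $x_0$.

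### 3.2 The distillation step

We consider two classes, with logit $\langle u,x\rangle$ on input $u$. The averaged teacher logit is then $\langle u,z_t\rangle$, where $z_t=\frac1N\sum_iz_t^i$. We use the KL loss, which is the variant $\alpha=1$ of [1], and run distillation to convergence.

Gradient steps stay in $\hat x_{t+1}+\operatorname{span}\mathcal U$, even with clipping or mini-batches. The unique minimizer on that affine space matches the teacher on $\mathcal U$. Writing $P$ for the orthogonal projector onto $\operatorname{span}\mathcal U$, we obtain

$$x_{t+1}=(I-P)\hat x_{t+1}+Pz_t.\tag{1}$$

FedBuff is the case $P=0$.

## 4 Theoretical Analysis

**Assumption 4.1 (Quadratic Clients).** Each $F_i$ is quadratic. Its Hessian $H_i$ has spectrum in a fixed interval $[\mu,L]\subset(0,\infty)$. Stochastic gradients are conditionally unbiased and have bounded variance.

**Assumption 4.2 (Non-Uniform Arrivals).** The pairs $(\mathcal M_t,(\tau_t^i)_{i\in\mathcal M_t})$ are i.i.d. over rounds and independent of the data. Their law does not depend on $d$. Delays are bounded, and $\Pr(i\in\mathcal M_t)=Mp_i>0$.

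The analysis in [1] takes $p_i=1/N$. In general FedBuff targets $f_p=\sum_ip_iF_i$, whose minimizer we call $x_p$. We suppose that $x_p\ne x^*$, and write $H$ and $H_p$ for the Hessians of $f$ and $f_p$.

**Assumption 4.3 (Unlabeled Data).** The set $\mathcal U$ consists of $n$ independent samples from $\mathcal N(0,\Sigma)$. The matrix $\Sigma$ commutes with $H$ and has spectrum in $[\mu,L]$. As $d\to\infty$, the ratio $\rho=n/d$ stays in a compact subset of $(0,1)$.

This includes isotropic data, $\Sigma=I$. It also includes $\Sigma=H$, the pooled feature covariance of least-squares clients. We do not assume that $H$ and $H_p$ commute.

**Theorem 4.4.** *Under Assumptions 4.1–4.3, almost surely there is a unique $x^\dagger$ with*

$$P\nabla f(x^\dagger)=0,\qquad (I-P)\nabla f_p(x^\dagger)=0.\tag{2}$$

*Let $\bar x_t=\mathbb E[x_t\mid\mathcal U]$.*

*(a) For all $\eta,\eta_l>0$, either $(\bar x_t)$ is unbounded or its time averages converge to $x^\dagger$. In both cases, $\limsup_t\mathbb E[f(x_t)\mid\mathcal U]\ge f(x^\dagger)$.*

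*(b) If $HH_p+H_pH\succ0$, then $\bar x_t\to x^\dagger$ for all sufficiently small $\eta_l$. Without this condition, the same conclusion holds with probability tending to one if $\min(\rho,1-\rho)\le\rho_0$. Here $\rho_0>0$ depends only on $\mu,L,\eta$ and the arrival law.*

We measure the remaining bias relative to FedBuff:

$$\mathcal R=\frac{f(x^\dagger)-f(x^*)}{f(x_p)-f(x^*)}.$$

Define

$$W=\Sigma^{1/2}HH_p^{-1}\Sigma^{1/2},\qquad b=\Sigma^{1/2}\nabla f(x_p),\qquad A=(H\Sigma)^{-1/2}.$$

The matrix $H^{-1/2}WH^{1/2}$ is symmetric positive definite, so $W$ has positive eigenvalues. Hence there is a unique $\theta>0$ for which

$$Z=\theta W(I+\theta W)^{-1}\quad\text{satisfies}\quad\operatorname{Tr}Z=n.$$

Set $\gamma=\|Z\|_F^2/n$.

**Theorem 4.5.** *Under Assumptions 4.1–4.3, let $d\to\infty$.*

*(a) If $\limsup\gamma<1$, then*

$$\mathcal R=\frac{\|A(I-Z)b\|^2}{\|Ab\|^2}+\frac{\|AZ\|_F^2}{n(1-\gamma)}\cdot\frac{\|(I-Z)b\|^2}{\|Ab\|^2}+o_{\mathbb P}(1).\tag{3}$$

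*(b) If $\liminf\gamma\ge1$, then $\mathcal R\to\infty$ in probability.*

**Remark 4.6.** For $\Sigma=I$, the first term of (3) is the relative excess loss of the minimizer of $f_p+\theta f$. This is the intended effect of distillation: it gives the true objective the additional weight $\theta$. The second term is the cost of applying the correction only on a random subspace. With $H_\theta=H_p+\theta H$,

$$n(1-\gamma)=\theta\operatorname{Tr}\big(H_\theta^{-1}HH_pH_\theta^{-1}\big).$$

So the blow-up occurs when the changes in $\nabla f$ and $\nabla f_p$ under a displacement drawn from $\mathcal N(0,H_\theta^{-2})$ have non-positive mean inner product.

**Remark 4.7.** If $W$ is symmetric, then $\|Z\|_F^2=\operatorname{Tr}Z^2<n$ and there is no blow-up. There is also none near the endpoints. Indeed $\|Z\|=O(\rho)$, $\|I-Z\|=O(1-\rho)$, and $n(1-\gamma)=d-n-\|I-Z\|_F^2$. The deterministic part of (3) is therefore $1+O(\rho)$ for small $\rho$, and $O(1-\rho)$ for $\rho$ near one.

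Given $p$, the equilibrium does not depend on the delays, the buffer size or the learning rates. By Theorem 4.4(a), tuning them cannot remove the blow-up.

## 5 Examples

Fix any non-uniform $p$. Choose $a_i\in(-1,1)$ with $\sum_ia_i=0$ and $a:=\sum_ip_ia_i\ne0$. Let

$$H_i=I_{d/2}\otimes\begin{pmatrix}\kappa&a_i\sqrt\kappa\\a_i\sqrt\kappa&1\end{pmatrix}.$$

Features come in pairs with variances $\kappa$ and $1$, and the correlation within a pair depends on the client. The client minimizers are arbitrary, subject to $x_p\ne x^*$.

### 5.1 Isotropic unlabeled data

Let $\Sigma=I$ and $a'=a/(1+\theta)$. Each block of $Z=\theta HH_\theta^{-1}$ equals

$$\rho\begin{pmatrix}1&-a'\sqrt\kappa\\-a'/\sqrt\kappa&1\end{pmatrix},\qquad\rho=\frac{\theta}{(1+\theta)(1-a'^2)}.$$

Thus $\gamma=\rho+\frac12\rho a'^2(\kappa+\kappa^{-1})$. Since $|a'|\ge(1-\rho)|a|$, Theorem 4.5 gives

$$\mathcal R\to\infty\quad\text{whenever}\quad\rho(1-\rho)\,a^2\kappa\ge2.$$

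For large $\kappa$ this covers any closed subinterval of $(0,1)$. For instance, take two clients with $p=(0.9,0.1)$, correlations $\pm5/8$ and $\kappa=100$. The blow-up then occurs for all $0.09d\le n\le0.91d$.

### 5.2 Unlabeled data with the clients' covariance

Let $\Sigma=H$. As $\kappa\to\infty$, the ratio of the two eigenvalues in a block of $W$ diverges. The leading spectral projector tends to $\left(\begin{smallmatrix}1&-a\\0&0\end{smallmatrix}\right)$. The eigenvalues of $Z$ therefore tend to $z_1=\min(2\rho,1)$ and $z_2=\max(2\rho-1,0)$, and

$$\gamma\to\frac{z_1^2+z_2^2+a^2(z_1-z_2)^2}{2\rho}.$$

This limit exceeds one exactly when $|\rho-\frac12|<\frac{a^2}{2(1+a^2)}$. Hence $\mathcal R\to\infty$ on any closed subinterval of this range once $\kappa$ is a large enough constant. For $a=1/2$, the range is $0.4<\rho<0.6$.

## 6 Conclusions

We determined how FedEcho's equilibrium bias depends on the size of its unlabeled set. A nearly spanning set removes nearly all of the bias, but a whole interval of smaller sizes can be unboundedly worse than no distillation.

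The results concern linear logits, quadratic clients and converged soft-label distillation. They do not cover the hard-label term, Adam or the deep networks of [1], and they do not contradict its experiments. Theorem 4.5 describes the equilibrium at every ratio $\rho$, but Theorem 4.4(b) gives only sufficient conditions for reaching it. The exact region of dynamical stability remains open.

## Appendix A. Convergence Analysis

Write $\operatorname{tr}=d^{-1}\operatorname{Tr}$. Positive constants $c,C$ do not depend on $d$. We use two standard facts [19, Chapters 4–6].

- **(F1)** If $g$ is $\ell$-Lipschitz on the unit ball, or on $SO(d)$ with the Frobenius metric, then under the uniform measure $\mathbb Ee^{u(g-\mathbb Eg)}\le e^{Cu^2\ell^2/d}$ for all real $u$.
- **(F2)** Let $G$ be a standard Gaussian $d\times k$ matrix with $k\le d$, and let $B$ be a fixed complex matrix. Then $\|G^\top BG/d-(\operatorname{tr}B)I\|\le C\|B\|\sqrt{k/d}$ with probability at least $1-Ce^{-k}$. This is the Hanson–Wright inequality applied on a net.

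*Proof of Theorem 4.4.* Write the unlabeled samples as the columns of $\Sigma^{1/2}G$. Let $\Pi$ be the projector onto the range of $G$, so that $\Pi$ is uniformly distributed among projectors of rank $n$. Put $r=\Sigma^{1/2}\nabla f(x)$ and $w=\Sigma^{-1/2}\nabla f_p(x)$. Since $\nabla f(x)=\nabla f(x_p)+HH_p^{-1}\nabla f_p(x)$, equation (2) is equivalent to

$$r=b+Ww,\qquad\Pi r=0,\qquad(I-\Pi)w=0.\tag{4}$$

This system has a unique solution when $\det(G^\top WG)\ne0$. The determinant is a polynomial in $G$, and it is nonzero when $G$ is an orthonormal basis of an invariant subspace of $W$. So it is nonzero almost surely.

**The mean recursion.** Let $\pi_i=Mp_i$ and $\bar z_t^i=\mathbb E[z_t^i\mid\mathcal U]$. Put $\bar x_t^i=\sum_j\Pr(\tau_t^i=j\mid i\in\mathcal M_t)\,\bar x_{t-j}$. Rounds are independent and gradients are affine, so

$$\begin{aligned}\bar z_t^i&=(1-\pi_i)\bar z_{t-1}^i+\pi_i\big(\bar x_t^i-\eta_l\nabla F_i(\bar x_t^i)\big),\\\bar x_{t+1}&=(I-P)\Big(\bar x_t-\eta\eta_l\sum_ip_i\nabla F_i(\bar x_t^i)\Big)+\frac1NP\sum_i\bar z_t^i.\end{aligned}\tag{5}$$

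If $(\bar x_t)$ is bounded, so is each $(\bar z_t^i)$. Every limit point $(x,z^1,\dots,z^N)$ of the time averages is then a fixed point of (5). The first line gives $z^i=x-\eta_l\nabla F_i(x)$, and the second gives (2). The bound on the loss follows from Jensen's inequality, together with coercivity of $f$ in the unbounded case. This proves (a).

**Small learning rates.** Suppose that, along a sequence $\eta_l\to0$, the homogeneous part of (5) has an eigenvalue $\zeta$ with $|\zeta|\ge1$. Its mode has $\bar x_t=\zeta^tx$ with $x\ne0$, because otherwise the cache variables decay. Normalize $\|x\|=1$ and define

$$\chi_i=\mathbb E[\zeta^{-\tau_t^i}\mid i\in\mathcal M_t],\qquad\psi_i=\frac{\pi_i\chi_i}{1-(1-\pi_i)/\zeta},\qquad\psi=\frac1N\sum_i\psi_i.$$

These have modulus at most one, and (5) gives

$$P\Big(\zeta-\psi+\frac{\eta_l}N\sum_i\psi_iH_i\Big)x=0,\qquad(I-P)\Big(\zeta-1+\eta\eta_l\sum_ip_i\chi_iH_i\Big)x=0.$$

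Hence $\zeta-\psi$ or $\zeta-1$ is $O(\eta_l)$. Some $\pi_i$ is less than one, so $\zeta-\psi(\zeta)$ vanishes on $|\zeta|\ge1$ only at $\zeta=1$. Its derivative there is $\omega=1-\psi'(1)\ge1$. Thus $\zeta-1=O(\eta_l)$ in either case.

Along a subsequence, $x$ converges and $(\zeta-1)/\eta_l\to z$ with $\operatorname{Re}z\ge0$. In the limit, the nonzero vectors

$$g=(H+\omega z)x\in\ker P,\qquad g'=(H_p+z/\eta)x\in\operatorname{ran}P$$

are orthogonal. It remains to rule this out.

If $HH_p+H_pH\succ0$, expanding the product gives $\operatorname{Re}(g'^*g)>0$, a contradiction.

In general, write $g'=\Sigma^{1/2}G\xi$. Orthogonality says that $\xi^*G^\top B_zG\xi=0$, where

$$B_z=\Sigma^{1/2}(H+\omega z)(H_p+z/\eta)^{-1}\Sigma^{1/2}.$$

Both $\Sigma H$ and $\Sigma$ are positive definite. In an eigenbasis of $H_p$, the quantity $\operatorname{tr}B_z$ is therefore an average of numbers $(c_1+c_2z)/(c_3+z)$ with all $c_j\in[c,C]$. Each has real part bounded below by a positive constant.

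The family $\{B_z:\operatorname{Re}z\ge0\}$ is bounded and has operator-norm nets whose sizes do not depend on $d$. By (F2), for small $\rho$ and with probability tending to one, $\operatorname{Re}(\xi^*G^\top B_zG\xi)>0$ for all $z$ and all $\xi\ne0$. This is again a contradiction.

For small $1-\rho$, write $g=\Sigma^{-1/2}G'\xi$, where $G'$ is a Gaussian matrix spanning $\ker\Pi$. Repeat the argument for $B_z^{-1}$, using a joint eigenbasis of $H$ and $\Sigma$. ∎

## Appendix B. Bias Analysis

*Proof of Theorem 4.5.* Let $(r^\dagger,w^\dagger)$ solve (4), so that $\mathcal R=\|Ar^\dagger\|^2/\|Ab\|^2$. We may assume $\|b\|=1$. We may also assume $\theta=1$, because $\theta\in[c,C]$ and replacing $W$ by $\theta W$ leaves $r^\dagger$ unchanged.

The idea is that the solution is surrounded by an ellipsoid of approximate solutions. We bound the volume of this ellipsoid from below. The solution cannot lie in a region where the expected volume of approximate solutions is much smaller.

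For $\vartheta>0$ and $\lambda\in[-1,1]$, define

$$\Omega=I+\vartheta^2W^\top W+\lambda\vartheta(W+W^\top),\qquad\phi_d(\vartheta,\lambda)=\frac1{2d}\log\det\Omega-\rho\log\vartheta.$$

It suffices to show that every subsequence has a further subsequence on which the theorem holds. We may therefore assume that $\rho$, $\gamma$ and $\phi_d$ converge. Let $\phi$, $\lambda(\vartheta)$, $\bar\phi$ and $\phi^*$ be as in Lemma C.2.

Put $h=-\rho\log\rho-(1-\rho)\log(1-\rho)$. Volumes $|\cdot|$ are normalized so that the unit ball has volume one. Below, $o(1)$ denotes a deterministic error that vanishes when first $d\to\infty$ and then $\epsilon\to0$.

**Normalizing the solution.** With probability tending to one, $\|\Pi b\|\ge c$ and $\|(I-\Pi)W^{-1}b\|\ge c$. By (4),

$$\Pi b=-\Pi Ww^\dagger,\qquad(I-\Pi)W^{-1}b=(I-\Pi)W^{-1}r^\dagger.$$

So $\|w^\dagger\|$ and $\|r^\dagger\|$ are bounded below. Since $r^\dagger=b+Ww^\dagger$, they are also comparable. Define $\hat s,\hat\vartheta>0$ and $(\hat r,\hat w)=\hat s(r^\dagger,w^\dagger)$ by

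$$\|\hat w\|^2=1-\rho,\qquad\hat\vartheta^2\|\hat r\|^2=\rho.$$

With probability tending to one, $(\hat\vartheta,\hat s)$ lies in a fixed rectangle $[c,C]\times[0,C]$. Part (b) is equivalent to $\hat s\to0$ in probability.

**Bounding the ellipsoid from below.** Let $J=\Pi W-(I-\Pi)$ and

$$\mathcal E=\{x:\|Jx\|^2+\epsilon\|x\|^2\le\epsilon^2\}.$$

We claim that, with probability tending to one,

$$|\mathcal E|\ge\epsilon^de^{d(h-\phi^*-o(1))}.\tag{6}$$

Let $\vartheta$ minimize $\bar\phi$ and let $\lambda=\lambda(\vartheta)$. The derivative $\partial_\lambda\phi=\lim\vartheta\operatorname{tr}(W\Omega^{-1})$ is nonnegative there, and it is zero unless $\lambda=1$. Fix a deterministic vector $v$ with $\|v\|^2=\partial_\lambda\phi$. For $\xi$ in the unit ball, set

$$x=\Omega^{-1/2}\xi,\qquad w=x-v,\qquad r=Wx+v/\vartheta.$$

By (F1), at least half of the ball has the following three properties, uniformly as $d\to\infty$:

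- $\|r\|,\|w\|\in[c,C]$;
- $\vartheta\langle r,w\rangle\to\partial_\lambda\phi-\|v\|^2=0$;
- $\|w\|^2+\vartheta^2\|r\|^2\to1+2(1-\lambda)\|v\|^2=1$.

The last property and the weighted AM–GM inequality give $\|r\|^\rho\|w\|^{1-\rho}\le\vartheta^{-\rho}e^{-h/2+o(1)}$. Also $\Pi r-(I-\Pi)w=Jx+v'$, where $v'=\Pi v/\vartheta+(I-\Pi)v$ does not depend on $x$.

Apply Lemma C.1 with $\delta=\epsilon^{1/4}$ and integrate over these $x$, which have volume at least $\frac12(\det\Omega)^{-1/2}$. This gives

$$\mathbb E\big|\{x:\|x\|\le C,\ \|Jx+v'\|\le\delta\}\big|\ge\delta^de^{d(h-\phi^*-o(1))}.$$

On this set, $\|Jx+v'\|^2+\epsilon\|x\|^2\le\delta^2(1+o(1))$. Completing the square places the set inside a translate of $(1+o(1))(\delta/\epsilon)\mathcal E$. So (6) holds for $\mathbb E|\mathcal E|$.

Finally, $\log|\mathcal E|=d\log\epsilon-\frac12\log\det(J^\top J+\epsilon I)$. Writing $\Pi=O\Pi_0O^\top$, this is a $C\sqrt{d/\epsilon}$-Lipschitz function of $O\in SO(d)$. By (F1), its variance is at most $C/\epsilon$ and its mean is at least $\log\mathbb E|\mathcal E|-C/\epsilon$. This proves (6).

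**Bounding the approximate solutions from above.** Fix $(\vartheta,s)$ in the rectangle, and now write $r=sb+Ww$. Let $\mathcal S(\vartheta,s)$ be the deterministic set of $w$ for which

$$\big|\|w\|^2-(1-\rho)\big|+\big|\vartheta^2\|r\|^2-\rho\big|+|\langle r,w\rangle|\le C\sqrt\epsilon.$$

Let $E_{\vartheta,s}$ be the event that (6) holds and $(\hat\vartheta,\hat s)$ is within $\epsilon^2$ of $(\vartheta,s)$. Points of $\mathcal E$ have norm at most $\sqrt\epsilon$, and $\hat r\perp\hat w$. So on this event every $w\in\hat w+\mathcal E$ lies in $\mathcal S(\vartheta,s)$ and satisfies

$$\|\Pi r-(I-\Pi)w\|\le\epsilon+\epsilon^2.$$

By Lemma C.1, a fixed $w\in\mathcal S(\vartheta,s)$ satisfies this inequality with probability at most $\epsilon^de^{d(h+\rho\log\vartheta+o(1))}$. Fubini's theorem, Markov's inequality and (6) now show that, for every deterministic measurable $\mathcal B\subseteq\mathcal S(\vartheta,s)$,

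$$\Pr\big(E_{\vartheta,s},\ \hat w+\mathcal E\subseteq\mathcal B\big)\le|\mathcal B|\,e^{d(\phi^*+\rho\log\vartheta+o(1))}.\tag{7}$$

To bound $|\mathcal S(\vartheta,s)|$, take $\lambda=\lambda(\vartheta)$ and consider

$$q(w)=\|w\|^2+\vartheta^2\|r\|^2+2\lambda\vartheta\langle r,w\rangle.$$

This quadratic has Hessian $2\Omega$ and is at most $1+o(1)$ on $\mathcal S(\vartheta,s)$. Since $\|r-Ww\|=s$, it satisfies

$$q(w)\ge(1-|\lambda|)\big(\|w\|^2+\vartheta^2\|r\|^2\big)\ge2c(1-|\lambda|)s^2$$

for all $w$. Therefore $|\mathcal S(\vartheta,s)|\le(\det\Omega)^{-1/2}e^{d(o(1)-c(1-|\lambda|)s^2)}$. Taking $\mathcal B=\mathcal S(\vartheta,s)$ in (7) gives

$$\Pr(E_{\vartheta,s})\le e^{-d(D(\vartheta,s)-o(1))},\qquad D(\vartheta,s)=\bar\phi(\vartheta)-\phi^*+c(1-|\lambda(\vartheta)|)s^2.$$

The function $D$ is continuous and nonnegative, and the errors are uniform on the rectangle. Take a union bound over an $\epsilon^2$-net, whose size does not depend on $d$. Letting $d\to\infty$ and then $\epsilon\to0$ yields

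$$D(\hat\vartheta,\hat s)\to0\quad\text{in probability}.\tag{8}$$

**Combining the bounds when $\lim\gamma>1$.** By Lemma C.2(b), every zero of $D$ has $s=0$. Compactness and (8) give $\hat s\to0$, as required.

**Combining the bounds when $\lim\gamma\le1$.** Lemma C.2(a) and (8) give $\hat\vartheta\to1$. Consider the change of variables

$$y=r+w=sb+(I+W)w.$$

It multiplies volumes by $e^{d(\phi^*+o(1))}$ and maps $\mathcal S(1,s)$ into the ball of radius $1+o(1)$. With $m=(I-Z)b$, we have $r=sm+Zy$.

Fix $\delta>0$. Let $\mathcal B$ be the set of $w\in\mathcal S(1,s)$ for which $\|Ar\|^2$ differs from $s^2\|Am\|^2+\|AZ\|_F^2/d$ by more than $\delta$. Applying (F1) to $y$ gives $|\mathcal B|\le e^{-d(\phi^*+c\delta^2-o(1))}$.

Suppose that $E_{1,s}$ holds and the corresponding deviation for $(\hat r,\hat s)$ exceeds $2\delta$. Then $\hat w+\mathcal E\subseteq\mathcal B$ for small $\epsilon$. By (7) and a union bound over a net of values of $s$,

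$$\|A\hat r\|^2=\hat s^2\|Am\|^2+\|AZ\|_F^2/d+o_{\mathbb P}(1).\tag{9}$$

The same argument applies with $I$ in place of $A$. Since $\|\hat r\|^2=\rho+o_{\mathbb P}(1)$ and $\|Z\|_F^2/d=\rho\gamma$, it gives

$$\hat s^2\|m\|^2=\rho(1-\gamma)+o_{\mathbb P}(1).$$

Here $\|m\|\in[c,C]$. If $\gamma\to1$, then $\hat s\to0$, which completes (b). If $\lim\gamma<1$, dividing (9) by $\hat s^2\|Ab\|^2$ gives (3). ∎

## Appendix C. Supporting Lemmas

**Lemma C.1.** *Let $r,w$ be deterministic vectors with norms in $[c,C]$, and let $\delta>0$ be small and fixed. As $d\to\infty$, uniformly in $r$ and $w$,*

$$\frac1d\log\Pr\big(\|\Pi r-(I-\Pi)w\|\le\delta\big)\le\log\delta+\frac h2-\rho\log\|r\|-(1-\rho)\log\|w\|+O(\delta)+o_d(1).$$

*Equality holds uniformly over any family of pairs on which $\langle r,w\rangle\to0$ uniformly.*

*Proof.* With $y=r+w$, the event is $\|\Pi y-w\|\le\delta$. It is empty unless $\|y\|\ge c/2$. The point $\Pi y$ lies on the sphere with diameter $[0,y]$, and its law is invariant under rotations fixing $y$.

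Its height $\beta=\|\Pi y\|^2/\|y\|^2$ has law $\mathrm{Beta}(\frac n2,\frac{d-n}2)$. The height of a uniform point on that sphere has law $\mathrm{Beta}(\frac{d-1}2,\frac{d-1}2)$. By Stirling's formula, the density of $\Pi y$ with respect to the uniform law is

$$2^{-d}e^{dh/2+O(\log d)}\,\beta^{(n-d+1)/2}(1-\beta)^{(1-n)/2}.$$

On the event, $\|y\|\sqrt\beta=\|w\|+O(\delta)$ and $\|y\|\sqrt{1-\beta}=\|r\|+O(\delta)$. The event is a spherical cap with base radius at most $\delta$, so its uniform measure is at most $(2\delta/\|y\|)^de^{o_d(1)d}$. Multiplying gives the upper bound.

If $\langle r,w\rangle\to0$, the distance from $w$ to the sphere tends to zero. The base radius is then $\delta(1-O(\delta^2))-o_d(1)$, which gives the matching lower bound. ∎

**Lemma C.2.** *Let $\theta=1$. Every subsequence has a further subsequence on which $\rho$ and $\gamma$ converge, and $\phi_d\to\phi$ locally uniformly with all derivatives on $(0,\infty)\times(-1,1]$. Each $\phi(\vartheta,\cdot)$ has a unique maximizer $\lambda(\vartheta)\in(-1,1]$, which is continuous in $\vartheta$. The function $\bar\phi(\vartheta)=\phi(\vartheta,\lambda(\vartheta))$ attains a minimum $\phi^*$. Moreover:*

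*(a) If $\lim\gamma\le1$, the only minimizer is $\vartheta=1$, and $\phi^*=\lim\frac1d\log\det(I+W)$.*

*(b) If $\lim\gamma>1$, then $|\lambda(\vartheta)|<1$ at every minimizer.*

*Proof.* The matrix $W$ is similar to a diagonal matrix $\Lambda$ with entries in $[c,C]$, through a matrix of condition number at most $C$. Restrict $\vartheta$ to a compact interval.

The matrix $\Omega$ is affine in $\lambda$ and equals $(I\pm\vartheta W)^\top(I\pm\vartheta W)$ at $\lambda=\pm1$. Hence $\Omega\succeq c(1+\lambda)I$. All derivatives of $\phi_d$ are therefore locally bounded, and the Arzelà–Ascoli theorem gives the subsequence. We also have strict concavity in $\lambda$:

$$\partial_\lambda^2\phi_d=-\frac{\vartheta^2}2\operatorname{tr}\big[(\Omega^{-1/2}(W+W^\top)\Omega^{-1/2})^2\big]\le-c(\operatorname{tr}W)^2\le-c'.$$

*The maximizer stays away from $-1$.* Let $\phi_d^0$ be defined as $\phi_d$ with $\Lambda$ in place of $W$. The two functions agree at $\lambda=\pm1$, and

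$$\phi_d^0(\vartheta,\lambda)\le\phi_d(\vartheta,1)-c\qquad\text{for }\lambda\le0.\tag{10}$$

So $-1$ is not a maximizer of $\phi_d(\vartheta,\cdot)$.

For $|\lambda|<1$, write $\Omega=X^\top X+\nu I$ with $X=\lambda I+\vartheta W$ and $\nu=1-\lambda^2$. Let $\sigma_j$ and $e_j$ be the singular values and the absolute eigenvalues of $X$, both sorted. Their products agree, and the similarity gives $e_j\le C\sigma_j$. For invertible $X$, it follows that

$$\phi_d-\phi_d^0=\frac1{2d}\sum_j\log\frac{1+\nu/\sigma_j^2}{1+\nu/e_j^2}\le\frac Cd\sum_j\frac\nu{\sigma_j^2+\nu}=C\nu\operatorname{tr}\Omega^{-1}.\tag{11}$$

The final bound extends to singular $X$ by continuity in $\lambda$.

Suppose that a maximizer lies in $(-1,-\frac12]$. Stationarity and the Cauchy–Schwarz inequality give

$$|\lambda|\operatorname{tr}\Omega^{-1}=-\operatorname{tr}(X\Omega^{-1})\le(\operatorname{tr}\Omega^{-1})^{1/2}.$$

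Thus $\operatorname{tr}\Omega^{-1}\le4$. Maximality, (10) and (11) now force $\nu\ge c$. So all maximizers lie in $[-1+c,1]$, uniformly in $d$.

*The minimizers of $\bar\phi$.* By strict concavity, $\lambda(\vartheta)$ is unique and continuous. The envelope theorem then gives $\bar\phi'(\vartheta)=\partial_\vartheta\phi(\vartheta,\lambda(\vartheta))$.

The function $\phi(\vartheta,1)=\lim[\frac1d\log\det(I+\vartheta\Lambda)-\rho\log\vartheta]$ is strictly convex in $\log\vartheta$. Its only critical point is $\vartheta=1$, because $\operatorname{tr}Z=\rho$. It therefore tends to infinity at both ends. Since $\bar\phi\ge\phi(\cdot,1)$, the minimum $\phi^*$ is attained. Finally,

$$\partial_\lambda\phi_d(1,1)=\operatorname{tr}\big[Z(I-Z)^\top\big]=\rho(1-\gamma).$$

Hence $\lambda(1)=1$ exactly when $\lim\gamma\le1$.

In that case $\bar\phi(1)=\phi(1,1)<\phi(\vartheta,1)\le\bar\phi(\vartheta)$ for all $\vartheta\ne1$, which proves (a).

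For (b), suppose that a minimizer has $\lambda(\vartheta)=1$. Then $\partial_\vartheta\phi(\vartheta,1)=0$, so $\vartheta=1$. This gives $\lambda(1)=1$ and hence $\lim\gamma\le1$, a contradiction. ∎
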